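# Black box optimization when evaluations can fail: near-optimal complexity with smooth hidden constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Kimiaei and Neumaier proved that a randomized line search method finds an $\varepsilon$-stationary point of a smooth, everywhere defined function of $n$ variables with $\mathcal O(n\varepsilon^{-2})$ function evaluations. We remove the assumption that the function is everywhere defined. The black box may return `NaN` outside an unknown, possibly nonconvex set described by $m$ inequalities. It reveals neither their values nor which one is violated.

Suppose that all functions have $L$-Lipschitz gradients, that these gradients are bounded on the initial level set, that the objective can decrease by at most $\Delta$, and that the starting point is strictly feasible. Put $T=\max\{1,L\Delta\varepsilon^{-2}\}$. Given bounds on the problem constants, our algorithm reaches an $\varepsilon$-approximate Fritz John point with high probability after
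$$\widetilde{\mathcal O}\big(n\min\{m+m^{2/3}T,\;nT\}\big)$$
evaluations if $m\ge1$, and after $\mathcal O(nT)$ evaluations if $m=0$. For $m\ge6$, $T$ above an absolute constant, and $n\gtrsim\log(nT)$, no randomized algorithm improves this by more than logarithmic factors.

**Keywords** Derivative-free optimization · hidden constraints · complexity bounds · randomized algorithms

## 1 Introduction

In black box optimization (BBO), a function $f$ is minimized using only an oracle for its values. Such an oracle often fails, for example when a simulation does not converge. Kimiaei & Neumaier [12] accordingly allow the answers $\infty$ and `NaN` in their description of the problem. Their complexity theorems, however, require a finite answer at every point.

When failures occur, the best points often lie on the boundary of an unknown set. There the directions that are both feasible and descending may form a very thin cone. We determine how many evaluations are needed when this set is an intersection of smooth regions.

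### 1.1 Related work

Constraints that show up only through failed evaluations are called *hidden*; see Le Digabel & Wild [13]. Mesh adaptive direct search (Audet & Dennis [4]) handles them with asymptotic guarantees. Evaluation bounds are available for known linear constraints (Gratton et al. [8]) and for constraints whose values can be observed (Usmanova et al. [23]).

For convex problems, Lee, Sidford & Vempala [14] optimize with $\widetilde{\mathcal O}(n^2)$ membership and value queries. Nearly quadratic lower bounds for convex minimization from exact values were recently proved by Kerger [11] and, for randomized methods, by Zhang et al. [25]. We know of no earlier matching upper and lower bounds for nonconvex problems with hidden constraints.

### 1.2 Known complexity results

We use the Euclidean norm; the scaled norms of [12] reduce to it by a diagonal change of variables. The closed ball with center $x$ and radius $r$ is $B(x,r)$. The oracle returns $f(x)$ if $x$ belongs to
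$$\Omega:=\{x\in\mathbb R^n\mid c_i(x)\le0,\ i=1,\dots,m\},$$
and `NaN` otherwise. Every call counts as an evaluation.

**Assumptions.**

(A1) The functions $f,c_1,\dots,c_m$ have $L$-Lipschitz gradients on $\mathbb R^n$.

(A2) On $\mathcal L:=\{x\in\Omega\mid f(x)\le f(x^0)\}$ we have $f\ge f(x^0)-\Delta$, and the gradients of $f,c_1,\dots,c_m$ have norm at most $G$.

(A3) The starting point satisfies $c_i(x^0)\le-r_0<0$ for all $i$.

Constants as in (A2) exist whenever $\mathcal L$ is compact, as is assumed in [12]. We call $x\in\Omega$ **$\varepsilon$-stationary** if there are $\lambda_0,\dots,\lambda_m\ge0$ with sum one such that
$$\Big\|\lambda_0\nabla f(x)+\sum_{i\ge1}\lambda_i\nabla c_i(x)\Big\|\le\varepsilon,\qquad \sum_{i\ge1}\lambda_i|c_i(x)|\le\varepsilon^2/L. \tag{1}$$
These are approximate Fritz John conditions. For $m=0$ they say that $\|\nabla f(x)\|\le\varepsilon$.

A constraint qualification turns (1) into Karush–Kuhn–Tucker conditions with residual $\mathcal O(\varepsilon)$. Indeed, suppose that no point of $\mathcal L$ satisfies (1) with tolerance $\vartheta$ and $\lambda_0=0$. If (1) holds at $x\in\mathcal L$ with $\varepsilon\le\vartheta/4$ and $\lambda_0\le\frac12$, then normalizing $\lambda_1,\dots,\lambda_m$ gives $\vartheta/2<\varepsilon+\lambda_0G$. Hence $\lambda_0\ge\vartheta/(4G)$, and we may divide by $\lambda_0$.

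As in [12], the goal is that one of the evaluated points be $\varepsilon$-stationary. The best point found is then at least as good as that point. We write
$$T:=\max\{1,L\Delta\varepsilon^{-2}\},\qquad K:=K_0+n+m+T+\frac{16G}{\varepsilon}+\frac{\varepsilon^2}{Lr_0},$$
where $K_0$ is a sufficiently large absolute constant. The failure probability is $\eta\in(0,\frac12]$, and $\widetilde{\mathcal O}$ hides powers of $\log K$ and $\log\eta^{-1}$.

For $m=0$, Theorem 3 of [12] gives $\mathcal O(n\varepsilon^{-2}\log\eta^{-1})$ evaluations. The order $n\varepsilon^{-2}$ also appears in Gratton et al. [7] and Nesterov & Spokoiny [17]. It is now known to be optimal for $n\gtrsim T\log T$ (Xia & Yuan [24]; see also [19]), and the exponent of $\varepsilon$ is optimal in every fixed dimension $n\ge6$ (Ou, Paudice & Wang [18]). We therefore strengthen the theorem by weakening its hypothesis.

### 1.3 Our contribution

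**An algorithm for hidden constraints.** Sections 2 and 3 construct **HCS** (hidden constraint search). It stores normals of the boundary of $\Omega$. After a failed trial, it usually spends only $\mathcal O(\log^2K)$ evaluations to find a suitable stored normal and correct it randomly.

**Complexity results.** Section 4 proves the bounds in Table 1. For fixed $m$, all three cases treated in [12] keep their order up to logarithmic factors.

| case | evaluations |
|---|---|
| nonconvex, $m=0$ | $\mathcal O(nT)$ |
| nonconvex, $m\ge1$ | $\widetilde{\mathcal O}(n\min\{m+m^{2/3}T,\,nT\})$ |
| $f,c_i$ convex, $\mathcal L$ bounded, $m\ge1$ | $\widetilde{\mathcal O}(n(m+m^{2/3}\varepsilon^{-1}))$ |
| in addition, $f$ strongly convex | $\widetilde{\mathcal O}(nm)$ |

Table 1: Bounds under (A1)–(A3). In the last two rows the problem constants other than $n,m$ are fixed.

**Optimality.** Section 5 shows that the second row is sharp up to logarithmic factors for $m\ge6$, $T\gtrsim1$ and $n\gtrsim\log(nT)$. In long runs, $m$ hidden constraints thus cost a factor $\min\{m^{2/3},n\}$. Measuring every normal at every step would cost a factor $m$.

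**Sources of the ideas.** The local subproblem follows Pironneau & Polak [20]. We solve it by combining the center of gravity method [15] with multiplicative weights [3]. Normals are recovered from one-bit answers in [10, 14, 22]. Correcting old gradients is variance reduction [9], and the balance giving the exponent $2/3$ occurs for finite sums in [2, 21]. In our setting a constraint can be neither selected nor identified, and the length of its gradient cannot be observed. The lower bound chains hard subproblems in the spirit of [6]. Each subproblem is a one-bit counterpart of the maximum of random linear forms used in [25].

**Scope.** Unlike the method of [12], HCS takes bounds on the problem constants as input. We count evaluations only, and assume exact arithmetic and exact moments of known log-concave densities.

## 2 A technique for probing the boundary

In Sections 2–4.1 we measure lengths in units of $\varepsilon/(16L)$ and function values in units of $\varepsilon^2/(256L)$. In these units:

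- the Lipschitz constant is $1$, and the right sides in (1) are $16$ and $256$;
- $f$ can decrease by at most $256T$, and $c_i(x^0)\le-1/K$;
- all gradients have norm at most $K$ within distance $3$ of $\mathcal L$.

We say *stationary* for $\varepsilon$-stationary. A point $x$ is **clear** if $c_i(x)\le-K^{-9}$ for all $i$. Thus $x^0$ is clear.

### 2.1 A ball of better points

**Proposition 1** *Let $x\in\mathcal L$ be nonstationary. There is $y^*\in B(x,1)$ with $\nabla f(x)^T(y^*-x)\le-16$ and*
$$\nabla c_i(z)^T(z-y^*)\ge 7.5+c_i(z)\quad\text{for all } z\in B(x,3)\text{ and all } i. \tag{2}$$
*In particular, $\|\nabla c_i(z)\|\ge1$ if $z\in B(x,3)$ and $c_i(z)\ge-1$.*

*Proof* Put $c_0:=f-f(x)$. With $\lambda$ ranging over the simplex, the minimax theorem gives
$$\min_{\|s\|\le1}\max_{i\ge0}\big(c_i(x)+\nabla c_i(x)^Ts\big)=\max_\lambda\Big(-\sum_i\lambda_i|c_i(x)|-\Big\|\sum_i\lambda_i\nabla c_i(x)\Big\|\Big)\le-16.$$
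Let $y^*=x+s$ for a minimizer $s$. Then $c_i(y^*)\le-15.5$. Since $\|y^*-z\|\le4$, we also have $c_i(y^*)\ge c_i(z)+\nabla c_i(z)^T(y^*-z)-8$. This proves (2), and the last claim follows by the Cauchy–Schwarz inequality. □

We call $D:=B(y^*,1/K)$ the **target** of $x$. It is used only in the analysis.

### 2.2 Measuring a normal

**Algorithm 1 probe**

*Input.* A feasible point $x$ and an infeasible point $\widetilde w$.

1. Draw $\zeta$ uniformly from $B(0,K^{-18})$. Treating $x+\zeta$ as feasible and $\widetilde w+\zeta$ as infeasible, bisect the segment between them down to length $K^{-100}$. Let $\widehat z$ be an endpoint of the last segment.
2. A vector $v\ne0$ *tests positive* if the oracle returns `NaN` at $\widehat z+K^{-82}v/\|v\|$. For $v=0$ choose either outcome. Draw $e$ uniformly from the unit sphere, and replace it by $-e$ unless it tests positive.
3. On request, *measure* a vector $\xi$ with $\|\xi\|\le\sqrt n$ as follows. Bisect $[-K^7,K^7]$ down to length $K^{-3}$, keeping the upper half whenever $\xi-te$ tests positive at the midpoint $t$. Return the final midpoint.

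Steps 1 and 2, and each measurement, cost $\mathcal O(\log K)$ evaluations.

**Proposition 2** *Let $x\in\mathcal L$ be clear and nonstationary, let $w\in B(x,2)$, and let $\widetilde w$ be uniform in $B(w,K^{-2})$. Outside an event of probability $\mathcal O(K^{-5})$, the following hold.*

*(i) If $\widetilde w\in\Omega$, then $\widetilde w$ is clear.*

*(ii) Otherwise, Steps 1 and 2 of **probe** determine an index $i$, a point $z\in B(x,3)$ and a number $\gamma\ge1/K$ such that $a:=\gamma\nabla c_i(z)$ satisfies*
$$a^T(w-y)\ge5\gamma\quad\text{for all }y\in D. \tag{3}$$
*Every measurement returns $a^T\xi$ with error at most $K^{-2}$.*

The algorithm does not know $i$, $z$ or $\gamma$.

*Proof* Write $\nu_i:=\nabla c_i/\|\nabla c_i\|$. The volumes $V_j$ of the unit balls satisfy $V_{n-1}/V_n\le n$ and, for $n\ge2$, $V_{n-2}/V_n\le n$. We exclude three events.

*Event 1: $|c_i(\widetilde w)|<K^{-9}$ for some $i$.* If this is possible for $i$, then $c_i(w)\ge-1$. By Proposition 1, the derivative of $c_i$ in direction $\nu_i(w)$ is at least $\frac12$ on $B(w,K^{-2})$. Each chord in that direction therefore meets $\{|c_i|<K^{-9}\}$ in length at most $4K^{-9}$. The event has probability at most $4mnK^{-7}\le4K^{-5}$. Excluding it proves (i). In case (ii) it ensures that $\widetilde w+\zeta$ is infeasible. The point $x+\zeta$ is strictly feasible because $x$ is clear.

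*Event 2: the shifted segment passes near a corner.* By this we mean that some point $z$ of it and some $i,j$ satisfy
$$|c_i(z)|,|c_j(z)|\le K^{-80},\qquad\|\nu_i(z)-\nu_j(z)\|>K^{-17}.$$
By (2), we then also have $\|\nu_i(z)+\nu_j(z)\|\ge3/K$. In particular, $n\ge2$.

Place at most $4K^{81}$ grid points with spacing at most $K^{-81}$ on the unshifted segment. If the event occurs, some grid point $u$ has $c_i(u),c_j(u)\ge-1$ and
$$\|\nu_i(u)\pm\nu_j(u)\|\ge\tfrac12K^{-17},\qquad |c_i(u+\zeta)|,|c_j(u+\zeta)|\le2K^{-80}. \tag{4}$$
Fix such $u,i,j$. Let two shifts satisfying (4) differ by a vector $v$ in the plane spanned by $\nu_i(u),\nu_j(u)$. The vectors $\nu_i(u)\pm\nu_j(u)$ are orthogonal, and both gradients at $u$ have norm at least one. Hence
$$\tfrac14K^{-17}\|v\|\le\max\{|\nu_i(u)^Tv|,|\nu_j(u)^Tv|\}\le4K^{-80}+K^{-18}\|v\|,$$
so $\|v\|\le32K^{-63}$. Each slice of the set of such shifts parallel to this plane thus has area $\mathcal O(K^{-126})$. By Fubini's theorem, (4) has probability $\mathcal O(nK^{36}K^{-126})$. Summing over $u,i,j$ gives $\mathcal O(K^{-6})$.

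The last bisection segment contains a point $z$ with $\max_jc_j(z)=0$. Take the first such point and the least $i$ with $c_i(z)=0$, and put $\nu:=\nu_i(z)$.

*Event 3: $|\nu^Te|<K^{-6}$.* This has probability $\mathcal O(\sqrt nK^{-6})$.

Suppose that none of the events occurs. A test of a unit vector $v$ evaluates $z+K^{-82}(v+v')$ with $\|v'\|\le K^{-18}$. Constraints with $c_j(z)<-K^{-80}$ hold there. Every other constraint has gradient norm at least one at $z$, and its unit normal is within $K^{-17}$ of $\nu$. By Taylor's inequality, the test is positive if $\nu^Tv>K^{-16}$ and is not positive if $\nu^Tv<-K^{-16}$.

After Step 2 we therefore have $\nu^Te\ge K^{-6}$. Put $a:=\nu/(\nu^Te)$. Then $1\le\|a\|\le K^6$, and $a=\gamma\nabla c_i(z)$ with $\gamma\ge1/K$. In Step 3,
$$|a^T\xi|\le K^7,\qquad \nu^T(\xi-te)=(\nu^Te)(a^T\xi-t),\qquad \|\xi-te\|\le2K^7.$$
So the test gives the sign of $a^T\xi-t$ whenever $|a^T\xi-t|>2K^{-3}$. The final error is at most $3K^{-3}\le K^{-2}$.

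To prove (3), write $z=x+\zeta+t(\widetilde w-x)$ with $0<t\le1$. From $c_i(x+\zeta)<0=c_i(z)$ we get $\nabla c_i(z)^T(\widetilde w-x)\ge-\frac t2\|\widetilde w-x\|^2$. Multiplying by $1-t$ gives $\nabla c_i(z)^T(\widetilde w+\zeta-z)\ge-\frac98$. Together with (2), $\|\widetilde w+\zeta-w\|\le2K^{-2}$ and $\|y-y^*\|\le1/K$, this yields
$$\nabla c_i(z)^T(w-y)\ge-\tfrac2K-\tfrac98+7.5-1\ge5.\qquad\square$$

## 3 A randomized descent algorithm with hidden constraints

### 3.1 The HCS algorithm

A **stage** keeps the current point $x$ fixed and searches for a better feasible point. It maintains a weight function $\varphi$ on the candidates. A memory $\mathcal M$ of measured normals is kept across stages. The probabilistic tools (T1)–(T3) are stated in Section 7.

**Algorithm 2 HCS, hidden constraint search**

*Parameters.* A probability $p\in(0,1]$, an integer $\tau\ge1$, $\alpha:=10^{-6}/\tau$, and $\ell=\mathcal O(\log K)$ from (T2).

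*Initialization.* Set $x:=x^0$ and $\mathcal M:=\{0\}$.

1. **Start a stage.** Compute the forward difference gradient $\widehat g$ at $x$ with step $K^{-18}$. Put
$$P:=\{y\in B(x,2)\mid\widehat g^T(y-x)\le-8\}.$$
Stop if an evaluation fails or $P$ has empty interior. Otherwise set $\varphi:=\mathbf 1_P$.
2. **Make a trial.** Let $\mu$ be the probability distribution with density proportional to $\varphi$, and let $w$ be its mean. Evaluate a uniform point $\widetilde w\in B(w,K^{-2})$. If it is feasible, set $x:=\widetilde w$ and go to Step 1.
3. **Learn from the failure.** Start **probe**$(x,\widetilde w)$. Draw an $\ell\times n$ matrix $\Xi$ with independent uniform entries in $\{\pm\ell^{-1/2}\}$. With probability $p$, perform (a).

   (a) Measure all coordinate vectors, obtaining $\widehat a$. Add $\widehat a$ to $\mathcal M$. Set $\varphi(y):=0$ where $\widehat a^T(y-w)>0$.

   Otherwise, measure the rows of $\sqrt\ell\,\Xi$ and divide the results by $\sqrt\ell$, obtaining $s\in\mathbb R^\ell$. Among all real multiples of members of $\mathcal M$, choose $b$ minimizing $\|s-\Xi b\|$. Put $d:=2\|s-\Xi b\|+2/K$, and perform (b) or (c).

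   (b) If $b^Ty$ has standard deviation at least $40d$ under $\mu$, set $\varphi(y):=0$ where $b^T(y-w)>4d$.

   (c) If not, measure a uniform $\xi\in\{\pm1\}^n$, obtaining $\beta$. Put $u:=b+(\beta-b^T\xi)\xi$ and multiply $\varphi(y)$ by
$$\exp\big(\min\{1,\ \alpha u^T(w-y)/d\}\big).$$
4. Return to Step 2.

All updates preserve log-concavity of $\varphi$. In Step 1 we have $\|\widehat g-\nabla f(x)\|\le1/K$. Since $w\in P$, an accepted point satisfies
$$f(\widetilde w)-f(x)\le-8+3/K+9/2\le-1.$$
Hence all accepted points lie in $\mathcal L$, and there are at most $257T$ stages. If $x$ is clear and nonstationary, the difference points are feasible and Proposition 1 gives $D\subset P$. In that case the algorithm does not stop.

### 3.2 What a failed trial achieves

Consider a stage with a clear, nonstationary $x$. Call a trial **regular** if the conclusions of Proposition 2 hold and, in case of failure,
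$$\tfrac12\|v\|\le\|\Xi v\|\le2\|v\|\quad\text{for all }v\in\operatorname{span}\{a,\widehat a\},\ \widehat a\in\mathcal M. \tag{5}$$
If $|\mathcal M|\le K^4$, Proposition 2 and (T2) bound the conditional probability of an irregular trial by $\mathcal O(K^{-5})$.

Group the stages into **epochs** of $\tau$ consecutive stages. A regular failed trial is **fresh** if (a) was performed earlier in the same epoch for the same index $i$. Otherwise it is **stale**. The algorithm does not need to distinguish the two.

Progress within a stage is measured by
$$\Psi:=\log\frac{\int\varphi}{\operatorname{vol}D}-\frac1{\operatorname{vol}D}\int_D\log\varphi .$$
Jensen's inequality gives $\Psi\ge0$. At the start of the stage, $\Psi\le n\log(2K)$.

**Proposition 3** *Suppose that all current points so far were nonstationary, and that all trials up to and including a given failed trial are regular. Condition on everything up to the draw of $\Xi$ in that trial.*

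*(i) Updates (a) and (b) decrease $\Psi$ by at least $\log\frac43$.*

*(ii) The expected decrease of $\Psi$ is at least $5000\alpha^2$ if the trial is fresh, and at least $-5000\alpha^2$ if it is stale.*

*Proof* We use repeatedly that $\|y-w\|\le4$ for $y\in P$ and that $\gamma\ge1/K$. Since $\|s-\Xi a\|\le1/K$, condition (5) gives
$$\|a-b\|\le d\le4\|a-b'\|+4/K \tag{6}$$
for every multiple $b'$ of a member of $\mathcal M$.

(i) In (a), $\|\widehat a-a\|\le1/K$. By (3), $\widehat a^T(y-w)\le-5\gamma+4/K<0$ on $D$. In (b), (3) and (6) give $b^T(y-w)\le4d$ on $D$. Thus neither update changes $\varphi$ on $D$. By (T1), they remove at least the fractions $1/\mathrm e$ and $1/\mathrm e-1/10>1/4$ of the mass, respectively.

(ii) By (i), it suffices to treat (c). Put $v:=a-b$ and $Z(y):=\alpha u^T(w-y)/d$. Then
$$u=b+(v^T\xi)\xi+r,\qquad\|v\|\le d,\qquad\|r\|\le1/K\le d/2 .$$
For a fixed vector $h$, random signs satisfy
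$$\mathbf E(v^T\xi)(h^T\xi)=v^Th,\qquad\mathbf E(v^T\xi)^2(h^T\xi)^2\le3\|v\|^2\|h\|^2. \tag{7}$$

We first bound the change of the total mass. For all real $t$ we have $\exp(\min\{1,t\})\le1+t+t^2$, and $Z$ has mean zero under $\mu$. So the expected increase of $\log\int\varphi$ is at most
$$\mathbf E\int Z^2\,\mathrm d\mu\le3\alpha^2(1600+48+4)=4956\alpha^2. \tag{8}$$

Next fix $y\in D$. By (3), $Z(y)\ge\alpha\gamma/d+X$, where
$$X:=\frac\alpha d\big((v^T\xi)\xi-v\big)^T(w-y).$$
By (7), $\mathbf EX=0$ and $\mathbf EX^2\le48\alpha^2$. Since $\min\{\frac12,X\}\ge X-\frac12X^2$,
$$\mathbf E\min\{1,Z(y)\}\ge\min\{\tfrac12,\alpha\gamma/d\}-24\alpha^2 .$$
Averaging over $D$ and using (8), the expected decrease of $\Psi$ is at least
$$\min\{\tfrac12,\alpha\gamma/d\}-5000\alpha^2. \tag{9}$$
This proves the claim for stale trials.

For a fresh trial, $\mathcal M$ contains a vector $\widehat a$ with $\|\widehat a-\gamma'\nabla c_i(z')\|\le1/K$, where $\gamma'\ge1/K$ and $z'$ comes from the same epoch. Each stage moves $x$ by at most $3$, so $\|z-z'\|\le6\tau$. For $b':=(\gamma/\gamma')\widehat a$ we get $\|a-b'\|\le\gamma(6\tau+1)$. Now (6) gives $d\le32\tau\gamma$. Hence $\alpha\gamma/d\ge\alpha/(32\tau)=31250\alpha^2$, and (9) completes the proof. □

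## 4 Complexity analysis of HCS

### 4.1 The general (nonconvex) case

**Theorem 1** *Assume (A1)–(A3), with $m,L,\Delta,G,r_0$ known, and put*
$$Q:=n\min\{m+m^{2/3}T,\ nT\}.$$

*(i) If $m=0$, HCS evaluates an $\varepsilon$-stationary point of $\mathcal L$ within $\mathcal O(nT)$ evaluations.*

*(ii) If $m\ge1$, let $\tau=\lceil m^{1/3}\rceil$. Let $p=1/n$ if $m+m^{2/3}T\le nT$, and $p=1$ otherwise. Perform $\lceil\log_2\eta^{-1}\rceil$ independent runs, each with a budget of $CQ\log^3K$ evaluations, where $C$ is a sufficiently large absolute constant. With probability at least $1-\eta$, some run evaluates an $\varepsilon$-stationary point of $\mathcal L$.*

*Proof* (i) No evaluation fails, and every point is clear. Each of the at most $257T$ stages costs at most $n+1$ evaluations, and the algorithm cannot stop at a nonstationary point.

(ii) Consider one run without a budget. Call a trial *counted* if it is among the first $K^4$ trials, all current points so far were nonstationary, and it and all earlier trials are regular. By Proposition 2(i), these current points are clear. Let $N_f$ be the number of counted failed trials, and let $N_s$ be the number of stale ones among them. Whether a failed trial is counted or stale is determined before the choice of (a).

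Within a stage, the decreases of $\Psi$ over the counted trials sum to at most $n\log(2K)$. Summing conditional expectations and using Proposition 3(ii), we find
$$5000\alpha^2\,\mathbf E(N_f-2N_s)\le257\,Tn\log(2K). \tag{10}$$
A stale trial performs (a) with probability $p$. For each constraint, this can happen in at most one stale trial per epoch. Therefore
$$p\,\mathbf EN_s\le m(257T/\tau+1). \tag{11}$$

For $p=1/n$, (10) and (11) yield
$$\mathbf EN_f=\mathcal O\big(nm+nmT/\tau+n\tau^2T\log K\big)=\mathcal O\big(n(m+m^{2/3}T)\log K\big).$$
Each failed trial has conditional expected cost $\mathcal O((pn+\ell)\log K)=\mathcal O(\log^2K)$.

For $p=1$, Proposition 3(i) gives $N_f=\mathcal O(nT\log K)$, and each failed trial costs $\mathcal O(n\log K)$.

The finite differences and accepted trials cost $\mathcal O(nT)$, and $nT\le Q$. In both cases, these and the counted failed trials have total expected cost $\mathcal O(Q\log^3K)$.

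The run evaluates a stationary point within its budget unless one of three events occurs.

- One of the first $K^4$ trials is irregular before a stationary point is reached. This has probability $\mathcal O(1/K)$.
- There are $K^4$ counted trials. Their expected number is $\mathcal O(K^3\log K)$, so this has probability $\mathcal O(K^{-1}\log K)$.
- The cost bounded above exceeds the budget. By Markov's inequality, this has probability at most $\frac14$ for large $C$.

For large $K_0$, each run thus succeeds with probability at least $\frac12$. Independence of the runs finishes the proof. □

### 4.2 The convex and strongly convex cases

We return to the original units.

**Theorem 2** *Assume (A1)–(A3) with $m\ge1$. Let $f,c_1,\dots,c_m$ be convex, and let $\mathcal L$ have diameter at most $R$. Regard $L,\Delta,G,r_0,R$ as known constants. For all sufficiently small $\varepsilon$, a restarted HCS evaluates with probability at least $1-\eta$ an $\varepsilon$-stationary point $x$ with $f(x)-\min_\Omega f=\mathcal O(\varepsilon)$, using*
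$$\widetilde{\mathcal O}\big(n(m+m^{2/3}\varepsilon^{-1})\big)$$
*evaluations. If $f$ is $\sigma$-strongly convex for a known constant $\sigma>0$, the gap is $\mathcal O(\varepsilon^2)$ and $\widetilde{\mathcal O}(nm)$ evaluations suffice.*

*Proof* Put $\sigma=0$ in the merely convex case. For a $\delta$-stationary $x\in\mathcal L$ and any $y\in\mathcal L$, convexity and (1) give
$$\lambda_0\big(f(y)-f(x)\big)+\sum_{i\ge1}\lambda_ic_i(y)\ge-\frac{\delta^2}L-\delta\|y-x\|+\frac{\lambda_0\sigma}2\|y-x\|^2 .$$
Choose $\bar\delta\in(0,1]$ with $\bar\delta^2/L+\bar\delta R\le r_0/2$, and let $\delta\le\bar\delta$. Taking $y=x^0$ shows that $\lambda_0\ge r_0/(2\Delta+2r_0)$. Taking a minimizer for $y$ then bounds the gap at $x$ by $\mathcal O(\delta)$, and by $\mathcal O(\delta^2)$ if $\sigma>0$.

Let $J$ be the largest integer with $2^J\varepsilon\le\bar\delta$. Apply Theorem 1 with tolerances $\delta=2^J\varepsilon,\dots,2\varepsilon,\varepsilon$, each with failure probability $\eta/(J+1)$. After the level with tolerance $\delta$, restart from $x':=(1-\delta^2)x+\delta^2x^0$, where $x$ is the best point found.

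By convexity, $x'\in\mathcal L$, $c_i(x')\le-\delta^2r_0$ and $f(x')\le f(x)+\delta^2\Delta$. If this level succeeded, the next one has $T=\mathcal O(1/\delta)$, or $T=\mathcal O(1)$ if $\sigma>0$. Its value of $K$ is polynomially bounded in $n,m,1/\varepsilon$. Summing the budgets over the levels proves both claims. □

## 5 A matching lower bound

**Theorem 3** *There are absolute constants $c,C>0$ with the following property. Let $m\ge6$, $T=L\Delta\varepsilon^{-2}\ge C$ and $n\ge C\log(nT)$. For every randomized algorithm there is a problem satisfying (A1)–(A3), with compact $\mathcal L$, $G=C\sqrt n\,\varepsilon$ and $r_0=\varepsilon^2/L$, such that with probability greater than $\frac12$ none of the first*
$$\frac{c\,n}{\log m}\,\min\Big\{m+m^{2/3}T,\ \frac{nT}{\log(nT)}\Big\}$$
*evaluated points is $\varepsilon$-stationary.*

For these parameters $\log K=\mathcal O(\log(nmT))$, so Theorems 1 and 3 differ only by logarithmic factors.

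The feasible set will be a corridor with $S$ consecutive locks, each consisting of $k$ inequalities. Passing one lock takes about $nk$ evaluations. A smooth constraint can be reused after about $\sqrt k$ locks, so about $k^{3/2}$ constraints suffice. The notation below is independent of Sections 2–4.

### 5.1 The hard problems

Put $n_1:=n-1$ and write $x=(s,z)\in\mathbb R\times\mathbb R^{n_1}$. Fix three smooth functions on $\mathbb R$:

- $\theta$ takes values in $[0,2]$, equals $2$ on $[-\frac12,\frac12]$, and vanishes outside $(-1,1)$;
- $\chi$ takes values in $[0,1]$, equals $1$ on $[-\frac14,\frac14]$, and has compact support in $(-\frac12,\frac12)$;
- $h$ is nondecreasing, equals the identity on $[-27,27]$, and has a compactly supported derivative.

Let $q:=4\lceil\sqrt k\rceil$. Draw independent $a_{ji}\sim N(0,I/n_1)$ for $1\le j\le S$ and $1\le i\le k$, and put
$$v_j:=\frac1{\sqrt k}\sum_{i=1}^ka_{ji},\qquad F_{ji}(s,z):=\theta(s-j)-k\,\chi\Big(\frac{s-j}q\Big)h\Big(\frac{a_{ji}^Tz}{\sqrt k}\Big).$$
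**Lock $j$** consists of the inequalities $F_{ji}\le1$, $i=1,\dots,k$.

The objective is $f(s,z):=-s$, and $x^0:=0$. The constraint functions are $\|z\|^2-169$, $s-S$, and
$$c_{ri}:=-1+\sum_{j\equiv r\ (\mathrm{mod}\ q)}F_{ji},\qquad 1\le r\le\min\{S,q\},\quad1\le i\le k .$$
The terms of each sum have disjoint supports in $s$. So all $c_{ri}\le0$ hold exactly when all locks are satisfied. There are $k\min\{S,q\}+2$ constraints.

Call the instance **good** if, for all $i,j,l$,
$$\|a_{ji}\|\le2,\qquad\|v_j\|\le2,\qquad\big|\sqrt k\,a_{ji}^Tv_l-\mathbf 1_{j=l}\big|\le\tfrac1{12}. \tag{12}$$
Given $a_{ji}$, the variable $\sqrt k\,a_{ji}^Tv_l-\mathbf 1_{j=l}\|a_{ji}\|^2$ is centered Gaussian with variance at most $k\|a_{ji}\|^2/n_1$. By Gaussian and chi-square tail bounds, (12) fails with probability $\mathcal O(S^2k\,\mathrm e^{-c'n/k})$ for an absolute constant $c'>0$.

**Proposition 4** *There are absolute constants $L_0\ge1\ge\varepsilon_0>0$ such that every good instance has compact $\mathcal L$ and satisfies (A1)–(A3) with $L=L_0$, $\Delta=S$, $G=\mathcal O(\sqrt k)$ and $r_0=1$. No feasible point with $s<S-\frac12$ is $\varepsilon_0$-stationary.*

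*Proof* The $ss$, $sz$ and $zz$ blocks of $\nabla^2F_{ji}$ have norms $\mathcal O(1+k/q^2)$, $\mathcal O(\sqrt k/q)$ and $\mathcal O(1)$. All are bounded by an absolute constant, which gives (A1). We have $\mathcal L\subset[0,S]\times B(0,13)$, and the claims about $\Delta,G,r_0$ follow from the definitions.

Let $(s,z)$ be feasible with $s<S-\frac12$. Put $z^*:=3\sum_{j:|s-j|<1}v_j$. The sum has at most two terms, so $\|z^*\|\le12$. By (12), $\sqrt k\,a_{ji}^Tz^*$ is at least $\frac52$ if $|s-j|<1$, and has absolute value at most $\frac12$ otherwise. Hence $c_{ri}(s,z^*)\le-\frac12$.

On $\|z\|\le13$, the function $c_{ri}$ is affine in $z$, and $|\partial_sc_{ri}|\le C_1$ for an absolute constant $C_1\ge1$. Put $\delta:=1/(4C_1)$ and consider the step $(\delta,z^*-z)$, which has length at most $26$. It decreases $f$ by $\delta$. At its endpoint, the linearization of every constraint at $(s,z)$ is at most $-\delta$; for the ball constraint this follows from convexity. So all weights $\lambda$ in the simplex satisfy
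$$\sum_{i\ge1}\lambda_i|c_i|+26\Big\|\lambda_0\nabla f+\sum_{i\ge1}\lambda_i\nabla c_i\Big\|\ge\delta$$
at $(s,z)$. This excludes (1) for $\varepsilon_0:=\delta/30$. □

### 5.2 The cost of one lock

Fix a deterministic algorithm. We let it query an auxiliary oracle that runs through phases $j=1,\dots,S$. In phase $j$, a query $(s,z)$ is processed as follows.

1. If $\|z\|>13$, or $s>\min\{S,j+\frac12\}$, or a lock $l<j$ is violated, answer `NaN`.
2. Otherwise test $F_{j1}\le1,\dots,F_{jk}\le1$ in this order. At the first violation, stop testing and answer `NaN`.
3. If all tests pass and $s<j-\frac12$, answer $-s$.
4. If all tests pass and $s\ge j-\frac12$, end phase $j$. If $j<S$, process the same query again in phase $j+1$.

The queries processed in phase $j$ are independent of the locks $l>j$.

**Proposition 5** *Let $N_1:=\lfloor n_1k/(2704\log(k+1))\rfloor$. Given that phase $j$ begins, it ends within $N_1$ processed queries with probability at most $\frac18$.*

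*Proof* Condition on the locks $l<j$, and follow the phase for at most $N_1$ queries. These queries are determined by the outcomes of the tests in Step 2.

Since $h$ is monotone, each nontrivial test asks whether one vector $a_{ji}$ lies in a known half-space. Given any sequence of outcomes, the vectors $a_{j1},\dots,a_{jk}$ therefore remain independent, and each is a Gaussian conditioned on a convex set.

Let $M$ be the conditional mean of $v_j$, updated after every test. It is a martingale starting at zero. A test changes the conditional mean of only one $a_{ji}$. By (T3), the conditional expected squared increment of $M$ is at most $2/(n_1k)$ times the conditional entropy of the test's outcome.

The tests made for one query have at most $k+1$ possible joint outcomes. By orthogonality of martingale increments and the chain rule for entropy, the final value of $M$ satisfies
$$\mathbf E\|M\|^2\le\frac{2N_1\log(k+1)}{n_1k}\le\frac1{8\cdot169}.$$

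If the phase ends at $(s,z)$, then $|s-j|\le\frac12$, and the outcomes imply $\sqrt k\,a_{ji}^Tz\ge1$ for all $i$. They thus imply $v_j^Tz\ge1$. Consequently $M^Tz\ge1$ and $\|M\|\ge1/13$. Markov's inequality finishes the proof. □

### 5.3 Proof of Theorem 3

By rescaling lengths and values, we may assume $L=L_0$ and $\varepsilon=\varepsilon_0$. Put $S:=\lfloor\varepsilon_0^2T/L_0\rfloor$. Let $k$ be the largest integer with
$$k\min\{S,4\lceil\sqrt k\rceil\}+2\le m,\qquad k\le c_1n/\log(nT),$$
where $c_1$ is a small absolute constant. For large $C$, the hypotheses make $k=1$ admissible and $S\ge1$. Moreover,
$$Sk\ge c_2\min\{m+m^{2/3}T,\ nT/\log(nT)\} \tag{13}$$
for an absolute constant $c_2>0$. Add constant constraint functions $-1$ to obtain exactly $m$ constraints. By Proposition 4, every good instance belongs to the stated class.

Fix the random seed of the algorithm, and put $N:=\lceil SN_1/2\rceil-1$. Let $E$ be the following event for the auxiliary oracle: for every $j$, each of the first $N$ queries processed in phase $j$ that has $\|z\|\le13$ satisfies
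$$|\sqrt k\,a_{li}^Tz|<1\quad\text{for all } l>j\text{ and all } i .$$
By independence, $E$ fails with probability at most $2S^2Nk\exp(-n_1/(338k))$. For small $c_1$, this probability and that of a bad instance are each at most $\frac1{20}$.

On $E$, the auxiliary and true oracles agree during the first $N$ queries, until phase $S$ ends. Only two cases need checking, both with $\|z\|\le13$.

- If $j+\frac12<s\le S$, some lock $l>j$ has $|s-l|\le\frac12$. Then $F_{l1}=2-\sqrt k\,a_{l1}^Tz>1$, so `NaN` is correct.
- If $s<j-\frac12$, all locks $l>j$ have $|F_{li}|<1$, so the answer in Step 3 is correct.

The auxiliary oracle returns a number only when $s<S-\frac12$. By Proposition 4, on a good instance and on $E$, a stationary point can be among the first $N$ queries only if phase $S$ ends by then.

A phase that processes more than $N_1$ queries uses at least $N_1$ new ones. If phase $S$ ends within $N$ queries, more than $S/2$ phases must therefore end within $N_1$ processed queries. By Proposition 5 and Markov's inequality, this has probability at most $\frac14$.

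Now average over the seed. Conditional on a good instance, the success probability is at most $(\frac14+\frac1{20})/\frac{19}{20}<\frac12$. So some good instance has success probability below $\frac12$. Since $k+1\le m$, (13) and the definition of $N_1$ give the stated number of queries. □

## 6 Conclusion

The complexity guarantees of Kimiaei and Neumaier extend to black boxes that fail outside an unknown intersection of smooth regions, given a strictly feasible start and bounds on the problem constants. A fixed number of hidden constraints costs at most logarithmic factors. In the range of Theorem 3, the randomized complexity in the nonconvex case is $n\min\{m+m^{2/3}T,nT\}$ up to logarithmic factors. We have not determined the exact logarithmic factors, and we do not claim that the convex bounds are optimal.

## 7 Tools for HCS

**(T1)** (Lovász & Vempala [16], Section 5.) A log-concave real random variable $X$ with mean zero and standard deviation $s>0$ satisfies $\Pr(X\ge0)\ge1/\mathrm e$, and its density is at most $1/s$. Linear images of log-concave distributions are log-concave.

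**(T2)** (Achlioptas [1], applied to a fixed net of the unit circle.) Let $\Xi$ be as in Algorithm 2, with $\ell=\lceil C\log K\rceil$ for a large absolute constant $C$. For any fixed subspace of dimension at most two, with probability at least $1-K^{-9}$, all its vectors satisfy $\frac12\|v\|\le\|\Xi v\|\le2\|v\|$.

**(T3)** Let $a$ have the law $N(0,I/n_1)$ conditioned on a convex set of positive measure. Every event $A$ of positive probability satisfies
$$\|\mathbf E(a\mid A)-\mathbf Ea\|^2\le\frac2{n_1}\log\frac1{\Pr(A)} .$$

*Proof of (T3)* Every exponential tilt of this law is a shifted Gaussian conditioned on the same convex set. By the Brascamp–Lieb inequality [5], its covariance is at most $I/n_1$. Hence $\log\mathbf E\exp(u^T(a-\mathbf Ea))\le\|u\|^2/(2n_1)$ for all $u$. With $v:=\mathbf E(a\mid A)-\mathbf Ea$, Jensen's inequality gives $u^Tv\le\|u\|^2/(2n_1)+\log(1/\Pr(A))$. Take $u=n_1v$. □
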